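# Minimax regret of regularized online exp-concave optimization for every gap profile

Claude

*Autonomous unpublished manuscript*

**Keywords:** Online learning; Exponential concavity; Regularization; Minimax regret; Log-concave measures

## Abstract

This paper studies online optimization in which every loss is an exp-concave function plus a fixed convex regularizer. The proximal online Newton step (ProxONS) has regret $O(d\log T)$ for this problem in dimension $d$ over $T$ rounds. Under the same assumptions, we replace this bound by an explicit function of the comparator's *gaps*, the amounts by which it misses the minimum of each round. The new bound never exceeds that of ProxONS by more than a constant factor, and we prove a matching lower bound for every profile of gaps. In particular, the regret stays bounded when the gaps are $p$-summable for some $p<2$, and its minimax order is $\sqrt{\log T}$ under a fixed budget on their squares. A bound that depends only on the total gap cannot give these rates. Our algorithm uses one subgradient per round, needs no smoothness, and runs in randomized polynomial time. An ensemble of its copies adapts to an unknown profile at a doubly logarithmic additive cost. We also derive a high-probability guarantee for stochastic optimization.

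## 1. Introduction

Regularized online optimization [1–3] models sequential learning problems that combine a data-dependent loss with a fixed penalty, such as the $\ell_1$-norm. In round $t$, a learner picks $\mathbf x_t$ from a convex set $\mathcal K\subseteq\mathbb R^d$ and pays $F_t(\mathbf x_t)$, where

$$F_t(\mathbf x)=f_t(\mathbf x)+r(\mathbf x).$$

An adversary chooses $f_t$, while the convex regularizer $r$ is known in advance. The regret against a comparator $\mathbf u\in\mathcal K$ is

$$R_T(\mathbf u)=\sum_{t=1}^T\big(F_t(\mathbf x_t)-F_t(\mathbf u)\big),$$

and we write $R_T=\max_{\mathbf u\in\mathcal K}R_T(\mathbf u)$.

Suppose that each $f_t$ is $\alpha$-exp-concave and $G$-Lipschitz, and that $\mathcal K$ has diameter at most $D$. Yang et al. [4] show that ProxONS then satisfies

$$R_T\le\frac1{2\beta}+\frac d{2\beta}\ln\big(1+\beta^2G^2D^2T\big),\qquad \beta=\frac12\min\Big\{\frac1{4GD},\alpha\Big\}.\tag{1}$$

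The growth in $T$ is unavoidable in the worst case. However, (1) does not improve when one decision is almost optimal in most rounds. This situation is described by the gaps

$$\Delta_t(\mathbf u)=F_t(\mathbf u)-\min_{\mathbf x\in\mathcal K}F_t(\mathbf x).$$

Small-loss bounds [6,8] exploit the total gap $\sum_t\Delta_t(\mathbf u)$. They therefore treat many tiny gaps in the same way as a few large ones, although the former turn out to be much easier.

In this paper, we determine how the regret depends on the whole collection of gaps. Let $b=GD/\sqrt d$. The *gap profile* of $\mathbf u$ is the sequence

$$S_k(\mathbf u)=\sum_{t=1}^T\Delta_t(\mathbf u)\min\{\Delta_t(\mathbf u),2^{-k}b\},\qquad k\ge1.\tag{2}$$

For $\alpha\le1/b$, we prove that the minimax regret against comparators whose profile is at most $S$ equals, up to universal constants,

$$\mathcal V(S)=\sqrt d\,GD+\sum_{k\ge1}\min\left\{\frac d\alpha,\ \sqrt{\frac{d\,S_k}{k}}\right\}.\tag{3}$$

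Table 1 gives examples. The upper bound has two ingredients. A perspective map absorbs the regularizer into one additional coordinate. We then run exponential weights at several temperatures and force the resulting distributions to share their mean.

Furthermore, we show how to adapt to an unknown profile, and we transfer the bound to stochastic optimization.

**Table 1.** Growth of the regret in $T$, with $d,\alpha,G,D$ fixed.

| Gaps $\Delta_t(\mathbf u)$ | Bound (1) | Best possible bound using only the total gap | This paper (tight) |
|---|---|---|---|
| $b\,t^{-2/3}$ | $\log T$ | $\log T$ | $1$ |
| $b/\sqrt T$ | $\log T$ | $\log T$ | $\sqrt{\log T}$ |
| $b(\log T)^{c-1/2}/\sqrt T$, $0<c<1$ | $\log T$ | $\log T$ | $(\log T)^c$ |
| $b$ | $\log T$ | $\log T$ | $\log T$ |

**Organization.** Section 2 discusses earlier work. Section 3 describes the algorithm and states the results, and Section 4 proves them. Section 5 lists open questions.

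**Notation.** Vectors are bold, $\|\cdot\|$ is the Euclidean norm, $a_+=\max\{a,0\}$, and $[d]=\{1,\dots,d\}$. We write $\nabla f(\mathbf x)$ for the subgradient supplied at $\mathbf x$, and $\mathrm{KL}$ for relative entropy. Unless some parameters are declared fixed, the constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal.

## 2. Related work

We review the closest results and identify the ideas that we borrow.

### 2.1. Regularized online optimization

Forward-backward splitting [1], regularized dual averaging [2] and composite mirror descent [3] handle convex and strongly convex losses. Without a regularizer, Hazan et al. [5] obtain $O(d\log T)$ regret for exp-concave losses, both by the online Newton step (ONS) and by continuous exponential weights. Yang et al. [4] extend ONS to arbitrary convex regularizers.

Under a smoothness condition, Orabona et al. [6] replace $T$ inside the logarithm by the comparator's total loss. For regularized problems with smooth $f_t$, Zhang et al. [7] prove gradient-variation bounds and bounds in terms of the learner's own loss. Sakaue [8] gives minimax-optimal bounds for convex losses in terms of the total gap, without smoothness. That work is the closest to ours. Remark 3 shows that the total gap does not determine the minimax regret.

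Squared comparator losses appear in the expert bounds of Cesa-Bianchi et al. [9]. Applied to a net of $\mathcal K$, these bounds carry an additive term of order $d\log T$, so they do not improve on (1).

### 2.2. Horizon-free regret

The case of zero gaps is closely related to online inverse linear optimization and the cutting-plane game. For the former, Dewasurendra [10] and Cai et al. [11] obtain $O(d)$ regret for all horizons, and Sakaue [12] obtains $O(\sqrt d)$. Gupta et al. [13] attain the optimal $O(\sqrt d)$ rate for both problems in deterministic polynomial time. Thus the first term of (3), and its lower bound (see [11]), are known for $r=0$. Our contribution is the second term and its optimality for each profile.

Combining learners across geometric scales is an idea from online chaining [14] and from [10,12]. Centroids of Gaussian-weighted convex sets are used in [15]. Our change of variables is in the spirit of the reparametrization of mixable losses in [16]. We handle the constraint with the gradient correction of Cutkosky [17], and our ensemble adapts the weighted average algorithm [18].

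### 2.3. Regularized stochastic optimization

Online-to-batch conversion gives a high-probability rate of $O(d\log T/T)$ for exp-concave losses, both without a regularizer [19] and with one [4]. Our conversion uses the moment condition exploited by Mehta [20]. Under further assumptions, offline estimators avoid the logarithm [21,22]. We claim no improvement over them when the gaps are large.

## 3. Main results

We begin with the algorithm, then give its regret bounds and their stochastic consequence.

### 3.1. Multilevel exponential weights

Translate the problem so that $\mathbf 0\in\mathcal K$ minimizes $r$ and $r(\mathbf 0)=0$. Let $h=\min\{GD,1/\alpha\}$, and define

$$\iota(\mathbf x,z)=\frac12\Big(\frac{z\mathbf x}{D},\frac{1-z}{\alpha h}\Big),\qquad \mathcal C=\big\{\iota(\mathbf x,z):\mathbf x\in\mathcal K,\ e^{-\alpha h}\le z\le e^{-\alpha r(\mathbf x)}\big\}.$$

Lemma 1 shows that $\mathcal C\subset\mathbb R^{d+1}$ is convex. Given a point $\mathbf y_t\in\mathbb R^{d+1}$, we compute its Euclidean projection $\mathbf c_t=\iota(\mathbf x_t,z_t)$ onto $\mathcal C$ and play $\mathbf x_t$. After receiving $\mathbf g_t=\nabla f_t(\mathbf x_t)$, we set

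$$\mathbf w_t=\frac{2}{13z_t}\Big(D\mathbf g_t,\ h\big(1+\alpha\langle\mathbf g_t,\mathbf x_t\rangle\big)\Big),\qquad \mathbf v_t=\mathbf w_t+\langle-\mathbf w_t,\mathbf e_t\rangle_+\mathbf e_t,\qquad Z_t(\mathbf y)=\langle\mathbf v_t,\mathbf y-\mathbf y_t\rangle.\tag{4}$$

Here $\mathbf e_t$ is the unit vector along $\mathbf y_t-\mathbf c_t$, or zero if these points coincide.

It remains to choose $\mathbf y_t$. The parameters are a number $\tau\in[b,1/\alpha]$ and integers $k_i\ge i+1$ for $i\ge0$. Put

$$\tau_i=2^{-i}\tau,\qquad\theta_i=120\tau_i,\qquad s_i=2^{-k_i}b,\qquad s_{-1}=b.$$

Then $s_{i-1}\le\tau_i$ for all $i\ge0$.

Let $\pi$ be the Gaussian measure $N(\mathbf 0,I/d)$ on $\mathbb R^{d+1}$. Level $i$ stores a convex function $U_i$, initially zero. These functions define distributions and a potential,

$$p_i\propto e^{-U_i/\theta_i}\pi,\qquad\Phi=-\sum_{i\ge0}\theta_i\ln\int e^{-U_i/\theta_i}\,d\pi.$$

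The *spread* of level $i$ in round $t$ is $\bar m_i=\mathbb E_{p_i}(Z_t-\mathbb E_{p_i}Z_t)_+$.

A level with small spread can absorb $Z_t$ with little loss of potential. A level with large spread gains potential when it receives a hinge function. Algorithm 1 uses the second effect to pay for the first.

**Algorithm 1.** Multilevel exponential weights (MEW)

For $t=1,2,\dots$, with $I_t=\lceil2\log_2t\rceil$:

1. Add linear functions that sum to zero to $U_0,\dots,U_{I_t}$. Choose them so that $\Phi$ does not decrease and the means of $p_0,\dots,p_{I_t}$ lie within distance $t^{-2}$ of a common point $\mathbf y_t$.
2. Play $\mathbf x_t$ and form $Z_t$ by (4). For $i\le I_t$, compute some $m_i\in[\bar m_i,1.1\bar m_i]$.
3. If $m_i<s_i$ for all $i\le I_t$, add $Z_t$ to $U_{I_t}$.
4. Otherwise, let $i$ be the first level with $m_i\ge s_i$, and set
$$\mu=\min\{m_i,s_{i-1}\},\qquad H_t=\frac{\mu^2}{\tau_im_i}\Big(Z_t-\frac\mu2\Big)_+.$$
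Add $H_t$ to $U_i$. Add $Z_t$ to $U_i$ if $m_i\le s_{i-1}$, and to $U_{i-1}$ otherwise.

**Remark 1.** Step 1 can always be carried out (Section 4.6), and MEW is deterministic if the integrals are evaluated exactly. We always have $m_0\le b$, so Step 4 never addresses level $-1$. The regularizer is never linearized. The decision $\mathbf x_t$ is a Euclidean projection onto the sublevel set $\{\mathbf x\in\mathcal K:r(\mathbf x)\le-\alpha^{-1}\ln z_t\}$.

### 3.2. Regret bounds

We work under the assumptions of [4], with the usual closedness conditions made explicit.

**Assumption 1.** For every $t$, the function $e^{-\alpha f_t}$ is concave on $\mathcal K$.

**Assumption 2.** For every $t$ and $\mathbf x\in\mathcal K$, we have $\|\nabla f_t(\mathbf x)\|\le G$.

**Assumption 3.** The set $\mathcal K$ is closed and convex with diameter at most $D$, and $r:\mathcal K\to\mathbb R$ is convex and lower semicontinuous.

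Assumption 1 remains true when $\alpha$ is decreased, so we take $\alpha\le1/b=\sqrt d/(GD)$ throughout. Bound (1) makes the stronger reduction to $\alpha\le1/(4GD)$.

**Theorem 1.** *Let $S=(S_k)_{k\ge1}$ be nonnegative and nonincreasing, with $\mathcal V(S)<\infty$. Put $\nu_k=\sqrt{S_k/(dk)}$, and run MEW with*

$$\tau=\max\{b,\min\{1/\alpha,\nu_1\}\},\qquad k_i=i+1+\#\{k\ge1:\nu_k>\tau_i\}.\tag{5}$$

*Under Assumptions 1–3, for every $T$ and every $\mathbf u\in\mathcal K$ with $S_k(\mathbf u)\le S_k$ for all $k$,*

$$R_T(\mathbf u)\le3\cdot10^4\,\mathcal V(S).$$

This bound is optimal for each profile separately.

**Theorem 2.** *Let $T\ge d$ and $\Delta_1,\dots,\Delta_T\in[0,b]$, and let $S$ be the profile (2) of these numbers. There are a cube $\mathcal K$, a permutation $\sigma$ of $[T]$, and a random choice of $(f_1,\dots,f_T,\mathbf u)$ with the following properties. Assumptions 1–3 hold with $r=0$, and $\Delta_t(\mathbf u)\le\Delta_{\sigma(t)}$ for all $t$. Every online algorithm, even one that is randomized and observes each $f_t$ completely after playing, satisfies*

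$$\mathbb E\,R_T(\mathbf u)=\Omega(\mathcal V(S)).$$

A gap $\Delta_t>b$ can be replaced by $\lfloor\Delta_t/b\rfloor$ gaps equal to $b$. This multiplies each $S_k$ by a factor in $[1/2,1]$. Hence (3) is the minimax rate for the profile of every finite sequence of gaps, with the worst case taken over $\mathcal K$, $r$ and the horizon.

**Corollary 1.** *With suitable choices of $S$, MEW has the following guarantees.*

*(a) If $1\le p<2$ and $\sum_t\Delta_t(\mathbf u)^p\le L_p$, then for every $T$,*

$$R_T(\mathbf u)=O\left(\sqrt d\,GD+\frac{d}{(2-p)\alpha}\ln\Big(1+\alpha\sqrt{L_pb^{2-p}/d}\Big)\right).$$

*(b) If $T\ge2$ and $\sum_t\Delta_t(\mathbf u)^2\le Q$, then*

$$R_T(\mathbf u)=O\big(\sqrt d\,GD+\sqrt{dQ\log T}\big).$$

*For all sufficiently large $T$, the bound in (b) is optimal up to a universal constant.*

**Remark 2.** The best decision in hindsight, $\mathbf u^*$, satisfies

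$$\sum_t\Delta_t(\mathbf u^*)\le\sum_t\Delta_t(\mathbf 0)\le GDT.\tag{6}$$

So part (a) with $L_1=GDT$ applies to every loss sequence. Since $\alpha\ge\beta$, it gives $R_T=O\big(\frac d\beta\ln(1+y/\sqrt d)\big)$ with $y=\beta GD\sqrt T$. This is at most a constant times (1), because $\ln(1+y/\sqrt d)\le1/d+\ln(1+y^2)$.

ProxONS itself does not satisfy Theorem 1. Take $\mathcal K=[-1,1]$, $r=0$ and $f_t(x)=|x|+x^2$, and supply right derivatives. Its steps have length $\Omega(1/t)$ before projection, so $|x_t|+|x_{t+1}|=\Omega(1/t)$. Its regret is therefore $\Omega(\log T)$, although every gap of $0$ vanishes.

**Remark 3.** Apply Theorem 2 to $\lfloor L/b\rfloor$ gaps equal to $b$, padded with zeros. It shows that any bound using only the total gap $L$ must be

$$\Omega\Big(\frac d\alpha\ln\big(1+\alpha\sqrt{Lb/d}\big)\Big).$$

This gives the third column of Table 1.

Part (b) also yields a variance bound without smoothness. For differentiable $f_t$, let $\bar{\mathbf g}=\frac1T\sum_t\nabla f_t(\mathbf u^*)$. Optimality gives $r(\mathbf x)-r(\mathbf u^*)\ge\langle\bar{\mathbf g},\mathbf u^*-\mathbf x\rangle$ on $\mathcal K$, and hence

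$$\sum_t\Delta_t(\mathbf u^*)^2\le D^2\sum_t\|\nabla f_t(\mathbf u^*)-\bar{\mathbf g}\|^2.$$

The profile need not be known in advance.

**Theorem 3.** *Under Assumptions 1–3, for each $T\ge2$ there is an ensemble of $O(\log^3T)$ copies of MEW, chosen without knowledge of the gaps, such that*

$$R_T=O\left(\mathcal V\big(S(\mathbf u^*)\big)+\frac1\alpha\log\log\Big(4+\frac{\sum_t\Delta_t(\mathbf u^*)}{\sqrt d\,GD}\Big)\right).$$

*Each copy queries one subgradient per round.*

**Proposition 1.** *Let $\kappa=\sum_i2^{-i}k_i$. In the real-number model, with probability at least $1-\delta$, $T$ rounds of MEW can be executed using $T$ projections onto $\mathcal C$ and $\mathrm{poly}(d,T,\kappa,\log(1/\delta))$ further operations.*

Every copy used in Theorem 3 has $\kappa=O(\log T)$.

### 3.3. Application to stochastic optimization

Let $F(\mathbf x)=\mathbb E_\xi f(\mathbf x;\xi)+r(\mathbf x)$, with minimizer $\mathbf x^*$ over $\mathcal K$. Given i.i.d. samples $\xi_1,\dots,\xi_T$, we run MEW on $f_t=f(\cdot;\xi_t)$ and return $\bar{\mathbf x}_T=\frac1T\sum_t\mathbf x_t$.

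**Theorem 4.** *Suppose that Assumptions 1–3 hold for every $f(\cdot;\xi)$. Tune MEW as in Theorem 1, with $S_k\ge\mathbb E\,S_k(\mathbf x^*)$ for all $k$. Then, with probability at least $1-2\delta$,*

$$F(\bar{\mathbf x}_T)-F(\mathbf x^*)=O\left(\frac{\mathcal V(S)+(1/\alpha+GD)\log(1/\delta)}{T}\right).$$

**Remark 4.** The choice $S_k=GDT\,2^{-k}b$ is always valid and recovers the $O(d\log T/T)$ rate of [4]. If the gap of $\mathbf x^*$ has second moment at most $\varepsilon^2$, then $\mathcal V(S)/T$ can be taken to be $O\big(\sqrt d\,GD/T+\varepsilon\sqrt{d\log T/T}\big)$.

## 4. Theoretical analysis

We collect five lemmas and then prove the statements of Section 3. Write $\rho_t(\mathbf u)=F_t(\mathbf x_t)-F_t(\mathbf u)$.

### 4.1. Supporting results

**Lemma 1.** *The set $\mathcal C$ is compact, convex and contained in the unit ball, and $\|\mathbf v_t\|\le GD$. For every $\mathbf u\in\mathcal K$ there is $\hat{\mathbf u}\in\mathcal C$ such that, for all $t$,*

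$$\frac{\rho_t(\mathbf u)}{13}\le-Z_t(\hat{\mathbf u})-\frac\alpha2Z_t(\hat{\mathbf u})_+^2,\qquad Z_t(\hat{\mathbf u})\le\min\{\Delta_t(\mathbf u),2GD\}.\tag{7}$$

**Proof.** The set $\{(\mathbf x,a):\mathbf x\in\mathcal K,\ e^{\alpha r(\mathbf x)}\le a\le e^{\alpha h}\}$ is compact and convex. The perspective map $(\mathbf x,a)\mapsto(\mathbf x/a,1/a)$ preserves both properties, and $\mathcal C$ is an affine image of the result. It lies in the unit ball because $\|\mathbf x\|\le D$ and $0\le1-z\le\alpha h$.

Next, $z_t\ge1/e$ and $h|1+\alpha\langle\mathbf g_t,\mathbf x_t\rangle|\le2GD$. Hence

$$\|\mathbf v_t\|\le\|\mathbf w_t\|\le\frac{2e\sqrt5}{13}GD\le GD.$$

For $\mathbf y\in\mathcal C$ we have $\langle\mathbf e_t,\mathbf y-\mathbf c_t\rangle\le0$. Also $\langle\mathbf v_t,\mathbf e_t\rangle\ge0$. Therefore

$$Z_t(\mathbf y)\le\langle\mathbf v_t,\mathbf y-\mathbf c_t\rangle\le\langle\mathbf w_t,\mathbf y-\mathbf c_t\rangle\le2GD.\tag{8}$$

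We now reduce the first claim of (7) to the case $r(\mathbf u)\le h$. If $r(\mathbf u)>GD$, then $F_t(\mathbf 0)\le F_t(\mathbf u)$ for all $t$. If $1/\alpha<r(\mathbf u)\le GD$, put $a=\alpha r(\mathbf u)>1$. Convexity gives $r(\mathbf u/a)\le1/\alpha=h$, and concavity gives $e^{-\alpha f_t(\mathbf u/a)}\ge e^{-\alpha f_t(\mathbf u)}/a$. Thus

$$F_t(\mathbf u/a)\le f_t(\mathbf u)+\frac{1+\ln a}{\alpha}\le F_t(\mathbf u).$$

In both cases, the replacement can only increase $\rho_t$.

So let $r(\mathbf u)\le h$, and put $z=e^{-\alpha r(\mathbf u)}$ and $\hat{\mathbf u}=\iota(\mathbf u,z)$. The tangent inequality for $e^{-\alpha f_t}$, together with $e^{\alpha r(\mathbf x_t)}\le1/z_t$, gives

$$e^{\alpha\rho_t(\mathbf u)}\le\frac z{z_t}\big(1+\alpha\langle\mathbf g_t,\mathbf x_t-\mathbf u\rangle\big)=1-13\alpha\langle\mathbf w_t,\hat{\mathbf u}-\mathbf c_t\rangle\le1-13\alpha Z_t(\hat{\mathbf u}).$$

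The equality follows by substituting (4), and the last step is (8). The inequality $\ln(1-y)\le-y-y_+^2/2$ now proves the first claim. The second follows from the first, from $-\rho_t(\mathbf u)\le\Delta_t(\mathbf u)$, and from (8). ∎

**Lemma 2** (Prékopa and Grünbaum, see [23]; Brascamp and Lieb [24]).

*(a) Marginals of log-concave functions are log-concave.*

*(b) A centered real random variable $Z$ with a log-concave density satisfies $\Pr(Z>0)\ge1/e$.*

*(c) If $U$ is convex, the distribution proportional to $e^{-U}\pi$ has covariance at most $I/d$.*

Part (c) gives $\bar m_i\le\|\mathbf v_t\|/(2\sqrt d)\le b/2$. Hence $m_0\le b$, as stated in Remark 1.

**Lemma 3.** *Let $Z$ be centered and log-concave, and let $m=\mathbb EZ_+$. If $|W|\le c|Z|$ and $cm\le\theta/30$, then*

$$-\theta\ln\mathbb Ee^{-W/\theta}\ge\mathbb EW-\frac{6c^2m^2}\theta.$$

**Proof.** The case $m=0$ is trivial, and by scaling we may take $\theta=1$. By Lemma 2, the function $\varphi(y)=\mathbb E(Z-y)_+$ is log-concave, with $\varphi(0)=m$ and $\varphi'(0)\le-1/e$. Hence $\varphi(y)\le me^{-y/(em)}$ for $y\ge0$. For integers $q\ge2$, it follows that

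$$\mathbb EZ_+^q=q(q-1)\int_0^\infty y^{q-2}\varphi(y)\,dy\le q!\,m(em)^{q-1}.\tag{9}$$

The same bound holds for $-Z$. Expanding the exponential,

$$\mathbb Ee^{-W}\le1-\mathbb EW+\frac{2ec^2m^2}{1-ecm}\le1-\mathbb EW+6c^2m^2.$$

Finally, use $\ln y\le y-1$. ∎

The next lemma is the core of the upper bound. Define

$$A=d\sum_{i\ge0}\tau_ik_i,\qquad\omega(\Delta)=\mathbb 1\{\tau<1/\alpha\}\frac{\Delta\min\{\Delta,b\}}{\tau}+\sum_{i\ge0}\frac{2\Delta\min\{\Delta,s_i\}}{\tau_i}.$$

Since $k_i\ge i+1$, we have $A\ge4d\tau\ge4GD$.

**Lemma 4.** *For every $T$ and every $\mathbf u\in\mathcal K$, MEW satisfies*

$$\frac{R_T(\mathbf u)}{13}\le361A+\sum_{t=1}^T\min\{\omega(\Delta_t(\mathbf u)),2GD\}.$$

**Proof.** In a round that executes Step 4, put $\gamma_t=\mu^2/\tau_i$ and $\lambda=\gamma_t/m_i$. Then $H_t=\lambda(Z_t-\mu/2)_+$ and $\lambda\le\mu/\tau_i\le1$. In all other rounds, put $\gamma_t=0$ and $H_t=0$.

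*Lower bound on the potential.* We claim that round $t$ changes $\Phi$ by at least

$$0.2\gamma_t-2GDt^{-2}.\tag{10}$$

Step 1 does not decrease $\Phi$. Adding a function $W$ to $U_j$ changes $\Phi$ by $-\theta_j\ln\mathbb E_{p_j}e^{-W/\theta_j}$. Under $p_j$, the variable $Z_t$ is log-concave, and its mean is at most $GDt^{-2}$ in absolute value. Replacing $Z_t$ by its centered version therefore changes each of the functions $Z_t$ and $H_t$ by at most $GDt^{-2}$. We make this replacement and apply Lemma 3.

In Step 3, take $c=1$. The loss of potential is at most $6s_{I_t}^2/\theta_{I_t}\le s_{I_t}\le GDt^{-2}$, plus one centering error. This proves (10) for such rounds.

In Step 4, the linear term has expectation zero. The hinge has expectation at least

$$\lambda(\bar m_i-\mu/2)\ge\lambda m_i\Big(\frac1{1.1}-\frac12\Big)\ge0.4\gamma_t.$$

There are two cases for the second-order term. In both, Lemma 3 applies because $2\mu\le\theta_i/60$.

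- If $m_i\le s_{i-1}$, both functions go to level $i$. Take $c=2$, so that $c\bar m_i\le2\mu$. The second-order term is at most $24\mu^2/\theta_i=0.2\gamma_t$.
- Otherwise $\mu=s_{i-1}$, and $\bar m_{i-1}<\mu$ by the choice of $i$. Take $c=1$ at level $i-1$. At level $i$, take $c=\lambda$, so that $c\bar m_i\le\gamma_t\le\mu$. The two second-order terms total at most $12\mu^2/\theta_i\le0.2\gamma_t$.

This proves (10). Since $\Phi$ starts at zero, after $T$ rounds

$$\Phi\ge0.2\sum_t\gamma_t-4GD.\tag{11}$$

*Upper bound on the potential.* Take $\hat{\mathbf u}$ from Lemma 1, and let $q_i=N(\hat{\mathbf u},4^{-k_i-1}I/d)$. Jensen's inequality gives

$$\Phi\le\sum_i\big(\mathbb E_{q_i}U_i+\theta_i\mathrm{KL}(q_i\|\pi)\big),$$

where

$$\mathrm{KL}(q_i\|\pi)=\frac d2\|\hat{\mathbf u}\|^2+\frac{d+1}2\big(4^{-k_i-1}-1\big)+(d+1)(k_i+1)\ln2\le3dk_i.$$

Each $U_i$ is an affine function plus the hinges assigned to level $i$. The affine parts sum to $\sum_tZ_t$, and all the $q_i$ have the same mean $\hat{\mathbf u}$. So the affine parts contribute exactly $\sum_tZ_t(\hat{\mathbf u})$.

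Suppose that $H_t$ belongs to level $i$. Under $q_i$, the variable $Z_t-Z_t(\hat{\mathbf u})$ is a centered Gaussian with standard deviation at most $s_i/2\le m_i/2$. The positive part of a standard normal variable has mean below $0.4$. Hence $\mathbb E_{q_i}H_t\le H_t(\hat{\mathbf u})+0.2\gamma_t$. Altogether,

$$\Phi\le\sum_t\big(Z_t(\hat{\mathbf u})+H_t(\hat{\mathbf u})+0.2\gamma_t\big)+360A.\tag{12}$$

*Combining the bounds.* The terms $\gamma_t$ cancel between (11) and (12). With $a_t=Z_t(\hat{\mathbf u})_+$, Lemma 1 gives

$$\frac{R_T(\mathbf u)}{13}\le361A+\sum_t\Big(H_t(\hat{\mathbf u})-\frac\alpha2a_t^2\Big).$$

A hinge at level $i$ satisfies $H_t(\hat{\mathbf u})\le a_t\le2GD$, and

$$H_t(\hat{\mathbf u})\le\frac{\mu}{\tau_i}\Big(a_t-\frac\mu2\Big)_+\le\frac1{\tau_i}\min\Big\{\frac{a_t^2}2,\ a_ts_{i-1}\Big\}.$$

If $i=0$ and $\tau=1/\alpha$, this is at most $\alpha a_t^2/2$. In every other case it is at most one of the terms of $\omega(a_t)$. Since $\omega$ is nondecreasing and $a_t\le\Delta_t(\mathbf u)$, the lemma follows. ∎

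**Lemma 5.** *Let $\mathbf x^j\in\mathcal K$, let $(w_j)$ be a probability vector, and let $(\tilde w_j)$ be the probability vector with $\tilde w_j\propto w_je^{-\alpha r(\mathbf x^j)}$. Then $\mathbf x=\sum_j\tilde w_j\mathbf x^j$ satisfies*

$$e^{-\alpha F_t(\mathbf x)}\ge\sum_jw_je^{-\alpha F_t(\mathbf x^j)}.$$

**Proof.** Let $N=\sum_jw_je^{-\alpha r(\mathbf x^j)}$. Concavity gives $e^{-\alpha f_t(\mathbf x)}\ge N^{-1}\sum_jw_je^{-\alpha F_t(\mathbf x^j)}$. Convexity of $e^{\alpha r}$ gives $e^{\alpha r(\mathbf x)}\le N^{-1}$. Divide the first inequality by the second. ∎

### 4.2. Proof of Theorem 1 and Corollary 1

We say that the parameters *fit* $S$ if both of the following hold:

- $\nu_{k_i}\le\tau_i$ for all $i$;
- $\tau=1/\alpha$ or $\nu_1\le\tau$.

The first condition says that $S_{k_i}\le dk_i\tau_i^2$. We also have $\min\{\Delta,b\}\le2\min\{\Delta,b/2\}$. So, for parameters that fit $S$ and any $\mathbf u$ whose profile is at most $S$,

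$$\sum_t\omega(\Delta_t(\mathbf u))\le\mathbb 1\{\tau<1/\alpha\}\frac{2S_1}\tau+\sum_i\frac{2S_{k_i}}{\tau_i}\le2d\tau+2A\le3A.\tag{13}$$

Lemma 4 then gives

$$R_T(\mathbf u)\le13\cdot364\,A.\tag{14}$$

Let $N_i=\#\{k:\nu_k>\tau_i\}$. Since $\nu_k$ is nonincreasing, the parameters (5) fit $S$. For any $\tau\le1/\alpha$, exchanging the order of summation gives

$$d\sum_i\tau_iN_i=d\sum_k\sum_{i:\,\tau_i<\nu_k}\tau_i\le2d\sum_k\min\{1/\alpha,\nu_k\}\le2\mathcal V(S).\tag{15}$$

The choice (5) also has $d\tau\le\mathcal V(S)$. Thus $A\le4d\tau+2\mathcal V(S)\le6\mathcal V(S)$, and (14) proves Theorem 1.

For Corollary 1(a), use $\Delta\min\{\Delta,s\}\le\Delta^ps^{2-p}$ and take $S_k=L_p(2^{-k}b)^{2-p}$. Then apply, with $c=1-p/2$, the estimate

$$\sum_{k\ge1}\min\{1,y2^{-ck}\}\le\frac1{c\ln2}\int_0^y\frac{\min\{1,x\}}x\,dx\le\frac{2\ln(1+y)}{c\ln2}.$$

For (b), the Cauchy–Schwarz inequality allows $S_k=\min\{Q,\sqrt{QT}\,2^{-k}b\}$. The terms of (3) with $k\le\lceil\log_2T\rceil$ sum to $O(\sqrt{dQ\log T})$. The remaining terms are bounded by a geometric series with sum $O\big((db\sqrt Q)^{1/2}\big)=O(db+\sqrt Q)$.

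For optimality, apply Theorem 2 to $T$ gaps equal to $\sqrt{Q/T}$. For large $T$, we have $Q\le b^2\sqrt T$ and $Q\le d\alpha^{-2}\log_2T$. Then $S_k=Q$ for all $k\le\frac14\log_2T$, and each of these terms of (3) is at least $\sqrt{dQ/\log_2T}$. ∎

### 4.3. Proof of Theorem 2

Let $a=D/(2\sqrt d)$ and $\mathcal K=[-a,a]^d$, so that $Ga=b/2$. All our losses have the form

$$f_t=-\frac1\alpha\ln(1-\alpha\ell_t),$$

where $\ell_t$ is convex and $G/2$-Lipschitz, with $|\ell_t|\le b/2$. Since $\alpha b\le1$, such an $f_t$ satisfies Assumptions 1 and 2, and

$$\ell_t\le f_t\le\ell_t+\alpha\ell_t^2.$$

Its gaps are at most twice those of $\ell_t$. Let $\zeta_1,\dots,\zeta_T$ be independent uniform signs. Unused rounds have $\ell_t=0$.

*An instance with zero gaps.* For $t\le d$, let $\ell_t(\mathbf x)=-b\zeta_tx^{(t)}/(8a)$, where $x^{(t)}$ is the $t$-th coordinate. The comparator $\mathbf u=a(\zeta_1,\dots,\zeta_d)$ has zero gaps. In each of these rounds its loss is at most $-b/8+b/64$, while the learner's expected loss is nonnegative. The expected regret is therefore at least $db/10$.

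*A nested instance.* Assign some of the numbers $\Delta_t$ to *cells* $(i,j)$, where $i\in[d]$ is a coordinate and $j\ge1$ is a stage. The assignment will be chosen below. Order the rounds by stage and relabel them accordingly, which defines $\sigma$. Put

$$\Delta_{t,j}=\min\{\Delta_t,4^{-j}b\},\qquad X_{i,j}=\sum_{t\text{ in cell }(i,j)}\Delta_{t,j}^2.$$

Within each cell, choose numbers $\eta_t$ proportional to $\Delta_{t,j}$, with Euclidean norm

$$\|\boldsymbol\eta\|=\tfrac18\min\{1/\alpha,\sqrt{X_{i,j}}\}.$$

In particular, $\eta_t\le\Delta_{t,j}/8$.

Cell $(i,j)$ has an interval with center $c_{i,j}$ and radius $4^{1-j}a$. The interval at stage 1 is $[-a,a]$. Write $\chi(\mathbf x)=(x^{(i)}-c_{i,j})/(4^{1-j}a)$, and give the rounds of this cell the functions

$$\ell_t(\mathbf x)=\eta_t\max\{-\zeta_t\chi(\mathbf x),-1\}.$$

These are $G/16$-Lipschitz and bounded by $b/16$ in absolute value on $\mathcal K$. The interval for stage $j+1$ is the part where $\chi\in[1/2,1]$ if the cell's sum $\sum_t\zeta_t\eta_t$ is nonnegative. Otherwise it is the part where $\chi\in[-1,-1/2]$. Let $\mathbf u$ be the point whose coordinates lie in all the nested intervals.

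In every cell $|\chi(\mathbf u)|\le1$, so $\Delta_t(\mathbf u)\le4\eta_t\le\Delta_t$. Conditionally on the past, $\mathbb E\,\ell_t(\mathbf x)\ge0$ for every $\mathbf x\in\mathcal K$. Hence the learner's expected loss is nonnegative. The comparator's total loss in a cell is at most

$$-\frac12\Big|\sum_t\zeta_t\eta_t\Big|+\alpha\|\boldsymbol\eta\|^2.$$

Khintchine's inequality gives $\mathbb E|\sum_t\zeta_t\eta_t|\ge\|\boldsymbol\eta\|/2$, and $\alpha\|\boldsymbol\eta\|\le1/8$. Therefore

$$\mathbb E\,R_T(\mathbf u)\ge\frac1{64}\sum_{i,j}\min\{1/\alpha,\sqrt{X_{i,j}}\}.\tag{16}$$

*Choosing the assignment.* For $n\ge0$, let $b_n=2^{-2^{n+4}}b$ and $\Gamma_n=S_{2^{n+4}}-S_{2^{n+5}}$. For $2^n\le j<2^{n+1}$, define

$$q_{t,j}=2^{-n}\Delta_t\big(\min\{\Delta_t,b_n\}-\min\{\Delta_t,b_{n+1}\}\big).$$

Then $\sum_jq_{t,j}\le\Delta_t^2$ by telescoping, and $q_{t,j}\le2^{-8j}b^2$. So, whenever $\Delta_t>0$,

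$$\sum_j\frac{q_{t,j}}{\Delta_{t,j}^2}\le\sum_jq_{t,j}\Big(\frac1{\Delta_t^2}+\frac{2^{4j}}{b^2}\Big)\le2.$$

We may therefore assign each positive $\Delta_t$ independently to cell $(i,j)$ with probability $q_{t,j}/(2d\Delta_{t,j}^2)$, and leave it unused with the remaining probability.

Under this assignment, $X_{i,j}$ has mean $\bar q_j=2^{-n}\Gamma_n/(2d)$ and variance at most $16^{-j}b^2\bar q_j$. If $\bar q_j\ge8\cdot16^{-j}b^2$, Chebyshev's inequality gives $X_{i,j}\ge\bar q_j/2$ with probability at least $1/2$. Otherwise $\sqrt{\bar q_j}/3\le4^{-j}b$. In both cases,

$$\mathbb E\min\{1/\alpha,\sqrt{X_{i,j}}\}\ge\frac13\min\{1/\alpha,\sqrt{\bar q_j}\}-4^{-j}b.$$

Define

$$\psi_n(y)=\min\{2^nd/\alpha,\sqrt{2^ndy}\},\qquad\Psi=\sum_{n\ge0}\psi_n(\Gamma_n).$$

Summing over the cells, we find an assignment for which the sum in (16) is at least $\Psi/5-db/3$. The better of our two instances thus has expected regret $\Omega(db+\Psi)$.

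*Comparing $\Psi$ with $\mathcal V(S)$.* The terms of (3) with $2^{n+4}\le k<2^{n+5}$ sum to at most $16\psi_n(S_{2^{n+4}})$. Those with $k<16$ sum to $O(\psi_0(S_{16}))$, because (2) implies $S_k\le2S_{k+1}$.

Now $S_{2^{n+4}}=\sum_{l\ge n}\Gamma_l$. Each $\psi_n$ is subadditive, and $\psi_n\le2^{(n-l)/2}\psi_l$ for $n\le l$. Hence

$$\sum_n\psi_n(S_{2^{n+4}})\le\sum_l\sum_{n\le l}2^{(n-l)/2}\psi_l(\Gamma_l)\le4\Psi.$$

It follows that $\mathcal V(S)=O(db+\Psi)$, which completes the proof. ∎

### 4.4. Proof of Theorem 3

For $J\ge1$, let $\mathcal P_J$ consist of the parameter choices

$$\tau=\min\{2^lb,1/\alpha\},\qquad k_i=2^{n_i}+2i,$$

with integers $0\le l\le2^J$ and $0\le n_0\le n_1\le\cdots$, where $n_i=J$ for all $i\ge J$. Then

$$|\mathcal P_J|\le(2^J+1)\binom{2J}J\le2\cdot8^J.$$

Run a copy of MEW for every member of $\mathcal P_J$, for all $J$ up to the first with $2^{2^J}\ge T$. This uses $O(\log^3T)$ copies. Give each copy from $\mathcal P_J$ the prior weight $2^{-J}/|\mathcal P_J|$.

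In round $t$, weight copy $j$ in proportion to its prior times $\exp(-\alpha\sum_{s<t}F_s(\mathbf x_s^j))$. Combine the decisions by Lemma 5. Multiplying the inequalities of that lemma over all rounds shows that the ensemble's loss exceeds that of any copy from $\mathcal P_J$ by at most

$$\frac1\alpha\ln\big(2^J|\mathcal P_J|\big)=O(J/\alpha).$$

Now let $S=S(\mathbf u^*)$ and $\Lambda=\sum_t\Delta_t(\mathbf u^*)/(db)$. By (6), $\Lambda\le T$. By (2), $\nu_k^2\le\Lambda b^22^{-k}$. Take the least $J\ge1$ with $2^{2^J}\ge\Lambda$, so that $J=O(\log\log(4+\Lambda))$. It remains to find a member of $\mathcal P_J$ that fits $S$ and has $A=O(\mathcal V(S))$.

Let $\tau^*$ be the value in (5). Since $b\le\tau^*\le2^{2^J}b$, we can choose $l$ with $\tau^*\le\tau\le2\tau^*$. The second fitting condition then holds. For $i<J$, set

$$n_i=\min\{J,\lceil\log_2(N_i+1)\rceil\},\qquad N_i=\#\{k:\nu_k>\tau_i\}.$$

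If $n_i=J$, then $\nu_{k_i}^2\le4^{-i}b^2\le\tau_i^2$. Otherwise $k_i>N_i$. So the first fitting condition holds as well.

Finally, $2^{n_i}\le2(N_i+1)$ for $i<J$, and $\sum_{i\ge J}2^J\tau_i=2\tau$. With (15), this gives

$$A\le2d\sum_i\tau_iN_i+10d\tau\le24\mathcal V(S).$$

The theorem follows from (14). ∎

### 4.5. Proof of Theorem 4

Write $\rho_t=\rho_t(\mathbf x^*)$, and let $\mathbb E_{t-1}$ denote expectation given the past. Both $r(\mathbf x_t)$ and $r(\mathbf x^*)$ lie in $[0,GD]$, so $|\rho_t|\le2GD$.

Apply Lemma 5 to $\mathbf x^*$ and $\mathbf x_t$ with weights $1-w$ and $w$. The combined point does not depend on $\xi_t$. Optimality of $\mathbf x^*$ therefore gives

$$\mathbb E_{t-1}\ln\big(1-w+we^{-\alpha\rho_t}\big)\le0.$$

Dividing by $w$ and letting $w\to0$ yields $\mathbb E_{t-1}e^{-\alpha\rho_t}\le1$. By Jensen's inequality, the same holds with $\alpha$ replaced by $\eta=\min\{\alpha,1/(2GD)\}$.

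For $|y|\le1$, we have $1-y+y^2/3\le e^{-y}\le1-y+y^2$. The left inequality gives $\eta\,\mathbb E_{t-1}\rho_t^2\le3\,\mathbb E_{t-1}\rho_t$. The right one then gives

$$\mathbb E_{t-1}e^{-\eta\rho_t/6}\le\exp\big(-\eta\,\mathbb E_{t-1}\rho_t/12\big).$$

By convexity of $F$ and Markov's inequality, with probability at least $1-\delta$,

$$T\big(F(\bar{\mathbf x}_T)-F(\mathbf x^*)\big)\le\sum_t\mathbb E_{t-1}\rho_t\le2R_T(\mathbf x^*)+\frac{12}\eta\ln\frac1\delta.$$

The variables $Y_t=\min\{\omega(\Delta_t(\mathbf x^*)),2GD\}$ are independent. The calculation in (13) is linear in the profile, so $\sum_t\mathbb EY_t\le3A$. Since $e^y\le1+2y$ on $[0,1]$, Markov's inequality gives

$$\sum_tY_t\le6A+2GD\ln(1/\delta)$$

with probability at least $1-\delta$. Lemma 4 and $A\le6\mathcal V(S)$ finish the proof. ∎

### 4.6. Proof of Proposition 1

To perform Step 1, let $\varepsilon=t^{-2}$ and estimate the mean of each $p_i$, $i\le I_t$, within distance $\varepsilon/8$. If all estimates lie within $\varepsilon/2$ of the estimate for level 0, take that estimate as $\mathbf y_t$.

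Otherwise, pick an offending level $i$. Let $\mathbf e$ be the unit vector pointing from the estimate for level 0 to the estimate for level $i$. Add $\eta\langle\mathbf e,\cdot\rangle$ to $U_i$ and subtract it from $U_0$, where $\eta=d\theta_{I_t}\varepsilon/8$. Then repeat.

Along this transfer, $\Phi$ has initial derivative at least $\varepsilon/4$. By Lemma 2(c), its second derivative is at least $-2/(d\theta_{I_t})$. Each transfer therefore raises $\Phi$ by at least

$$\frac{d\theta_{I_t}\varepsilon^2}{64}\ge\frac{d\tau}{2T^6}.$$

Inequality (12) holds at every moment and bounds $\Phi$ by $5GDT+360d\tau\kappa$. By (10), the other steps lower $\Phi$ by at most $4GD$ in total. Since $GD\le d\tau$, there are $O(T^6(T+\kappa))$ transfers.

Consequently, each $U_i/\theta_i$ is an explicit convex function with a polynomially bounded Lipschitz constant. The log-concave distribution $p_i$ can then be sampled in polynomial time, to inverse polynomial accuracy in total variation [23]. Its covariance is at most $I/d$, and (9) gives $\mathrm{Var}_{p_i}(Z_t)\le4e\bar m_i^2$. So polynomially many samples estimate the means to the required additive accuracy and the spreads to the required relative accuracy. Taking medians of independent repetitions reduces the total failure probability to $\delta$. ∎

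## 5. Conclusions

We have shown that formula (3) gives the minimax regret of regularized online exp-concave optimization for every gap profile, when $\alpha\le\sqrt d/(GD)$. It contains the $O(d\log T)$ guarantee of ProxONS as its worst case. It also identifies square-summable gaps as the threshold among $\ell_p$ budgets at which the horizon first enters the regret.

Several questions remain open. Our constants and running time are large, and we report no experiments, so an algorithm with the same guarantee at the per-round cost of ProxONS would be valuable. Our lower bound concerns the worst domain and regularizer, and particular regularizers may allow smaller regret. We also do not know whether the doubly logarithmic term in Theorem 3 is necessary.

## References

[1] J. Duchi, Y. Singer, Efficient online and batch learning using forward backward splitting, J. Mach. Learn. Res. 10 (2009) 2899–2934.

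[2] L. Xiao, Dual averaging methods for regularized stochastic learning and online optimization, J. Mach. Learn. Res. 11 (2010) 2543–2596.

[3] J. Duchi, S. Shalev-Shwartz, Y. Singer, A. Tewari, Composite objective mirror descent, in: COLT, 2010.

[4] X. Yang, P. Tian, X. Cheng, Y. Wan, M. Song, Regularized online exponentially concave optimization, Neurocomputing 595 (2024) 127789.

[5] E. Hazan, A. Agarwal, S. Kale, Logarithmic regret algorithms for online convex optimization, Mach. Learn. 69 (2007) 169–192.

[6] F. Orabona, N. Cesa-Bianchi, C. Gentile, Beyond logarithmic bounds in online learning, in: AISTATS, 2012.

[7] L. Zhang, Y. Wang, G. Wang, J. Yi, T. Yang, Universal online convex optimization meets second-order bounds, arXiv:2105.03681.

[8] S. Sakaue, Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization, arXiv:2611.27572, 2026.

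[9] N. Cesa-Bianchi, Y. Mansour, G. Stoltz, Improved second-order bounds for prediction with expert advice, Mach. Learn. 66 (2007) 321–352.

[10] Dewasurendra, preprint on multiscale reward hedging, 2026, as described in [11,12].

[11] Y. Cai, A. Gupta, V. Gupta, G. Guruganesh, Y. Jiang, C. Liaw, A. Mehta, R. Paes Leme, G. Velegkas, D. Wang, Efficient online inverse optimization with $O(d)$ regret, arXiv:2609.13440, 2026.

[12] S. Sakaue, Tight regret bound for online inverse linear optimization via multiscale matrix weights, arXiv:2609.26978, 2026.

[13] A. Gupta, G. Guruganesh, H. Lin, V. Mirrokni, R. Paes Leme, D.P. Woodruff, Optimal and efficient online inverse optimization, arXiv:2610.08735, 2026.

[14] P. Gaillard, S. Gerchinovitz, A chaining algorithm for online nonparametric regression, in: COLT, 2015.

[15] S. Bubeck, B. Klartag, Y.T. Lee, Y. Li, M. Sellke, Chasing nested convex bodies nearly optimally, in: SODA, 2020.

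[16] P. Kamalaruban, R.C. Williamson, X. Zhang, Exp-concavity of proper composite losses, in: COLT, 2015.

[17] A. Cutkosky, Parameter-free, dynamic, and strongly-adaptive online learning, in: ICML, 2020.

[18] J. Kivinen, M.K. Warmuth, Averaging expert predictions, in: EuroCOLT, 1999.

[19] M. Mahdavi, L. Zhang, R. Jin, Lower and upper bounds on the generalization of stochastic exponentially concave optimization, in: COLT, 2015.

[20] N. Mehta, Fast rates with high probability in exp-concave statistical learning, in: AISTATS, 2017.

[21] T. Koren, K.Y. Levy, Fast rates for exp-concave empirical risk minimization, in: NIPS, 2015.

[22] N. Puchkin, N. Zhivotovskiy, Exploring local norms in exp-concave statistical learning, in: COLT, 2023.

[23] L. Lovász, S. Vempala, The geometry of logconcave functions and sampling algorithms, Random Struct. Algorithms 30 (2007) 307–358.

[24] H.J. Brascamp, E.H. Lieb, On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation, J. Funct. Anal. 22 (1976) 366–389.
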